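# Continuous Lower Confidence Trees – Sharp Rates without Regularity, and Depth-Free Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive widening lets Monte-Carlo Tree Search handle infinite state and action spaces using only a simulator and an action sampler. Its guarantee, due to Auger, Couëtoux and Teytaud, requires a bounded horizon and a uniform regularity hypothesis, and its exponent decays with the horizon. We give a planner that needs neither assumption and has no tuning parameter. In every Markov Decision Process it competes with every policy that has a density with respect to the sampler. Its error is that of importance sampling for this policy, up to a polylogarithmic factor per time step. At fixed horizon this is optimal among black-box planners, up to logarithms, for every transition kernel, sampler and policy. When the regularity hypothesis holds conditionally at every scale, the same planner attains an optimal exponent that does not depend on the horizon.

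**Keywords:** Monte-Carlo Tree Search, Progressive Widening, Oracle Inequality, Multilevel Monte Carlo

## 1 Earlier Work and Outline

Sparse sampling [12] showed that the cost of planning in a Markov Decision Process (MDP) need not depend on the number of states. For finite action sets, this was refined by adaptive search [8] and by multilevel methods [2, 3]. For continuous actions, polynomial rates are known under deterministic dynamics [16] and under stochastic dynamics with finitely many states [6]. Both results require a hierarchical partition of the action space.

Auger, Couëtoux and Teytaud [1] treat the case where actions can only be sampled and transitions are arbitrary. They assume a horizon $H$, and that at every node a sampled action is $\Delta$-optimal with probability at least $\min(1,\theta\Delta^p)$. Their main theorem states that their algorithm PUCT, tuned with $p$ and $H$, has error $O(n^{-1/(10H)})$ after $n$ episodes. They leave unbounded horizons open. We know of no stronger published result in this model.

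We improve this theorem in two directions, with one planner.

- **No hypothesis.** We prove an oracle inequality valid in every MDP, including cyclic ones with unbounded horizon. At fixed horizon, a lower bound matches it for each choice of dynamics, sampler and comparison policy.
- **No depth in the exponent.** If the hypothesis of [1] also holds conditionally on the action being near-optimal, the rate is $n^{-1/\max(2,p)}$, up to logarithms, at every fixed horizon. We also determine the exponent on a two-parameter scale joining this condition to that of [1].

Both results have precedents without nested random transitions. Guarantees in terms of a reference policy are known for deterministic search [17] and for a single decision [9]. Clipped importance weights [10] appear in the minimax theory of evaluating one known policy [15, 20]. The exponent $\max(2,p)$ is known for infinitely many armed bandits with two-sided tail bounds [4].

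The components of the planner also have a history. Decision nodes use the Hyperband schedule [14], which combines successive halving [11] with Levin's way of sharing a budget [13]. Random nodes use multilevel Monte Carlo [7], which is applied recursively in [2, 19], and a logarithmic confidence bound in the manner of [5, 18]. The key step here is to apply this bound to the increments of a *running maximum*. The backup is then monotone, so it can be compared with the value of any policy, even when the estimates in the subtrees are far from the optimal values.

Sections 2 and 3 specify the setting and the algorithm, and Section 4 states the results. The upper bounds are proved in Sections 5 to 7, and the lower bounds in Section 8.

## 2 Specification of the Setting

As in [1], *decision nodes* $z$ alternate with *random nodes* $w=(z,a)$. A node is a whole history, so the underlying MDP may have cycles. At $z$, the sampler draws an action from $\mu(\cdot|z)$. At $w$, the simulator draws a decision node from $P(\cdot|w)$. Each draw costs one *call*. All kernels and functions are measurable.

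Some decision nodes are leaves and reveal a reward $r\in[0,1]$. The root $z_0$ is not a leaf. We write $\tau$ for the number of actions leading to a leaf. Every function of the leaf, including the reward, is set to zero on plays that never end. This covers discounting by $\gamma$: after each step, stop with probability $1-\gamma$ and pay the reward of that step. The MDP has *horizon $H$* if every play ends within $H$ actions. We assume this only where stated.

The Bellman values satisfy $V^*=r$ at leaves, and elsewhere

$$V^*(w)=\int V^*(z')\,P(dz'|w),\qquad V^*(z)=\operatorname*{ess\,sup}_{a\sim\mu(\cdot|z)}V^*(z,a).\tag{1}$$

Without a horizon, $V^*$ is the increasing limit of the values $V_H^*$ for the rewards $r\mathbf 1_{\tau\le H}$, and (1) follows by monotone convergence. The essential supremum ignores sets of actions that the sampler never reaches. Under the hypothesis of [1], backward induction shows that it equals the supremum.

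A *policy* $\pi$ is given by probability densities $\rho(\cdot|z)$ with respect to $\mu(\cdot|z)$. Its value is $V^\pi=\mathbb E_\pi r$. Its *weight* $W$ at a leaf is the product of the densities $\rho$ along the path to that leaf. Thus $\mathbb E_\pi f=\mathbb E_\mu[Wf]$, where $\mathbb E_\mu$ refers to playing sampled actions throughout.

**Definition 1.** *The modulus of $\pi$ is*

$$\omega_\pi(\eta)=\sup\{\mathbb E_\pi g:\ 0\le g\le 1,\ \mathbb E_\mu g^2\le\eta^2\},$$

*where $g$ ranges over functions of the leaf.*

Replacing $g$ by $g/M$ shows that $\omega_\pi(M\eta)\le M\omega_\pi(\eta)$ for $M\ge1$.

The *gap* of an action $a$ at $z$ is $V^*(z)-V^*(z,a)$. Let $F_z(\Delta)$ be the probability that a sampled action has gap at most $\Delta$.

**Definition 2.** *Let $\theta\in(0,1]$ and $q,s\ge0$. The MDP satisfies $\mathrm{Reg}(\theta,q,s)$ if, at every non-leaf decision node,*

$$F_z(\varepsilon)\ge\theta\,\varepsilon^q(\varepsilon/\Delta)^sF_z(\Delta)\qquad\text{for all }0<\varepsilon\le\Delta\le1.\tag{2}$$

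Since $F_z(1)=1$, the hypothesis of [1] with $\theta\le 1$ is $\mathrm{Reg}(\theta,p,0)$. The stronger condition $\mathrm{Reg}(\theta,0,p)$ is its *scale-free* form: a $\Delta$-optimal sampled action is $t\Delta$-optimal with conditional probability at least $\theta t^p$.

## 3 Specification of the Lower Confidence Tree Algorithm

The inputs of the Lower Confidence Tree algorithm (LCT) are a budget $n\ge64$ and a risk $\delta\in(0,1)$. Put

$$J=\lfloor\log_2n\rfloor,\qquad L=J+1,\qquad b=\lceil2\log_2L\rceil,\qquad\Lambda=4L+\ln(1/\delta).$$

> **Procedure Eval$(x,j)$**, for a node $x$ and a level $0\le j\le J$. Every run uses fresh randomness.
>
> If $x$ is a leaf, return $r(x)$. Otherwise put $k=j-b$, and return $0$ if $k<0$.
>
> **If $x=z$ is a decision node:**
> 1. For each *bracket* $i=0,\dots,k$, sample $2^{k-i}$ actions and perform rounds $l=i,\dots,k$. In round $l$, give each of the $2^{k-l}$ remaining actions $a$ the score Eval$((z,a),l)$. If $l<k$, keep the half with the highest scores in this round.
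> 2. Return the highest score of all rounds of all brackets, and *recommend* the pair $(a,l)$ that produced it.
>
> **If $x=w$ is a random node:**
> 1. For each $l=0,\dots,k$, put $N_l=2^{k-l}$ and do the following for $i=1,\dots,N_l$. Draw a new successor $Z\sim P(\cdot|w)$ and run Eval$(Z,0),\dots,$ Eval$(Z,l)$. Let $M_m$ be the largest output at levels $0,\dots,m$, with $M_{-1}=0$. Record $D_{l,i}=M_l-M_{l-1}\ge0$.
> 2. Return the projection on $[0,1]$ of
> $$\max_{\lambda\in\{1,2,4,\dots,2^J\}}\frac{G_\lambda-\Lambda}{\lambda},\qquad\text{where }G_\lambda=\sum_{l=0}^k\sum_{i=1}^{N_l}\ln\Big(1+\frac{\lambda D_{l,i}}{N_l}\Big).$$

We write $X_j(x)$ for the output. LCT returns $\hat V=X_J(z_0)$ and the recommended pair $(\hat a,\hat l)$.

**The controller.** The recommendation extends to a way of playing the whole episode. Suppose that play has reached a random node $w$ with level $j\ge b$. Observe the real successor $z$, run Eval$(z,m)$ for $m=0,\dots,j-b$, and select a run with the largest output. If this run recommends $(a,l)$, play $a$ and continue from $(z,a)$ with level $l$. If it recommends nothing, or if $j<b$, play sampled actions until the end.

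Let $U(w,j)$ be the expected reward of this controller, and let $\hat U=U((z_0,\hat a),\hat l)$.

The proofs use three more constants:

$$\beta=e^{-\Lambda},\qquad\zeta=\delta2^{-L},\qquad\varphi=2\Lambda2^{-J}.$$

From $J\ge6$ and $8L4^L\le e^{4L}$ we get

$$\Lambda\ge28,\qquad2\le b\le J,\qquad L^2\le2^b\le\Lambda^2/8,\qquad16L2^J\beta\le\zeta\le2^{-J}.\tag{3}$$

**Lemma 1 (Budget).** *Eval$(x,j)$ makes at most $2^j$ calls. In particular, LCT makes at most $n$ calls. The controller's evaluations make at most $n$ further calls over the whole episode.*

*Proof.* We use induction on $j$. A decision node samples at most $2^{k+1}$ actions and performs at most $L^2/2$ rounds, each costing at most $2^k$. A random node costs at most $\sum_lN_l2^{l+1}=(k+1)2^{k+1}$. Both totals are at most $L^22^k\le2^j$. A step of the controller at level $j$ costs at most $2^{j-b+1}\le2^{j-1}$, and its levels strictly decrease. □

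## 4 Main Results

**Theorem 1 (No hypothesis).** *In every MDP, with probability at least $1-\delta$,*

$$\hat V\le\hat U\le V^*(z_0,\hat a)\le V^*(z_0)\tag{4}$$

*and, simultaneously for all policies $\pi$ and all functions $0\le f\le r$ of the leaf,*

$$\hat V\ge\mathbb E_\pi f-\sqrt{\frac{\mathbb E_\mu[\Lambda^{8\tau}W^2f^2]}{n}}-\frac{\Lambda^2}{n}.\tag{5}$$

By (4), every lower bound on $\hat V$ also applies to the recommended action and to the expected reward of the controller. For $f=r$, and without the factor $\Lambda^{8\tau}$, the square root in (5) is the usual error bound for evaluating $\pi$ by importance sampling. LCT knows neither $\pi$ nor any density.

**Corollary 1.**

1. *With $\delta=n^{-2}$, both $\hat V$ and $\hat U$ converge almost surely to $V^*(z_0)$ as $n\to\infty$, in every MDP.*
2. *If the MDP has horizon $H$, then with probability at least $1-\delta$,*

$$\sup_\pi\Big\{V^\pi-2\,\omega_\pi\big(\Lambda^{4H}/\sqrt n\big)\Big\}\le\hat V\le V^*(z_0).\tag{6}$$

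**Theorem 2 (Dependence on the depth).** *Assume horizon $H$ and $\mathrm{Reg}(\theta,q,s)$, and put*

$$\kappa=\max(2,s)+qH.$$

*With probability at least $1-\delta$, (4) holds and*

$$V^*(z_0)-\hat V\le\big(\Lambda^5/\sqrt\theta\big)^H\,n^{-1/\kappa}.\tag{7}$$

LCT is not given $H$, $\theta$, $q$ or $s$. With $\delta=\exp(-n^\eta)$ for any small $\eta>0$, the error is $O(n^{-1/\kappa+5H\eta})$, exponentially surely in the sense of [1].

**Corollary 2.** *Assume horizon $H$. Suppose that at each non-leaf decision node the actions form a convex body in $\mathbb R^d$, the sampler has a density on it whose infimum is at least $\theta$ times its supremum, and $V^*(z,\cdot)$ is concave and continuous. Then (7) holds with $\kappa=\max(2,d)$.*

A planner is *black-box* if it receives each new node as a fresh anonymous handle, may make calls at any handle it holds, and observes only which nodes are leaves and their rewards. PUCT and LCT are black-box. A *Bernoulli reward* is decided by an independent coin included in the last transition.

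**Theorem 3 (Optimality).** *Let $\tilde V$ be the output of a black-box planner making at most $n$ calls.*

1. *Fix any transitions and sampler with all leaves at depth $H$, and any policy $\pi$. The planner may know all three. Put $\omega=\omega_\pi(n^{-1/2})$. For some Bernoulli reward, with probability at least $1/3$,*
$$\tilde V\le V^\pi-\omega/10\quad\text{or}\quad\tilde V\ge V^*(z_0)+\omega/10.$$
2. *Let $\kappa$ be as in Theorem 2 and $n\ge4^\kappa$. For some MDP of horizon $H$ satisfying $\mathrm{Reg}(\theta,q,s)$, we have $|\tilde V-V^*(z_0)|\ge n^{-1/\kappa}/8$ with probability at least $1/3$.*

**Table 1.** Errors, up to logarithmic factors. An episode of PUCT makes at most $2H$ calls.

| Assumption | Stated in [1] | LCT |
|---|---|---|
| None | – | consistent, with bound (5) |
| Horizon $H$ | – | $\inf_\pi\{V^*(z_0)-V^\pi+\omega_\pi(n^{-1/2})\}$ |
| Hypothesis of [1] | $n^{-1/(10H)}$ | $n^{-1/(2+pH)}$ |
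| Its scale-free form | $n^{-1/(10H)}$ | $n^{-1/\max(2,p)}$ |

In the third row, LCT has the better exponent when $p<10-2/H$. When $p>10-2/H$, Theorem 3 shows that the rate stated in [1] cannot hold uniformly over the class. (The last estimate in the proof of Lemma 4 of [1] omits the factor $1/(2p)$ of the exploration coefficient.)

**Example.** Before each action $a_h$, a target $y_h$ is displayed, with $y_1=0$ and $y_2,\dots,y_H$ independent standard Gaussians. The sampler is $\mathcal N(0,2)$ and $r=\prod_h(1-|a_h-y_h|)_+$. For $H\ge2$ the targets are unbounded, so (2) fails for all parameters. The policy that is uniform on $[y_h-\Delta,y_h+\Delta]$ has $V^\pi\ge1-H\Delta$ and $\mathbb E_\mu W^2=O(\Delta^{-H})$. Theorem 1 therefore gives the rate $n^{-1/(2+H)}$, up to logarithms.

The proofs of Theorems 1 and 2 are inductions that bound $X_j(x)$ at every node and level. They share the step for random nodes.

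## 5 From Successors to Random Nodes

### 5.1 The Controller Attains the Estimates

Say that a run at a decision node $z$ *overstates* if it recommends a pair $(a,l)$ and its output exceeds $U((z,a),l)$.

**Lemma 2 (Estimates are lower bounds).** *For every random node $w$ and level $j$,*

$$U(w,j)\le V^*(w)\qquad\text{and}\qquad\mathbb P\big(X_j(w)>U(w,j)\big)\le eL\beta.$$

*A run of level $j$ at a decision node overstates with probability at most $2^jeL\beta$.*

*Proof.* Each action played by the controller is one of finitely many draws from the sampler, so its gap is almost surely nonnegative. Hence $V^*$ along the play is a nonnegative supermartingale, which gives $U\le V^*$.

We prove the other claims by induction on $j$. They are trivial if $k<0$.

A run at a decision node computes at most $2^{k+2}\le2^j$ scores. Conditionally on the past, each is a fresh run of lower level at a random node. A union bound proves the last claim.

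At a random node, draw $Z\sim P(\cdot|w)$ and run levels $0,\dots,k$ at $Z$, as the controller does. If no run overstates, the controller's conditional expected reward is at least $M_k$. Therefore, by (3),

$$\mathbb EM_k\le U(w,j)+\sum_{l\le k}2^leL\beta\le U(w,j)+2^{-J}.$$

The variables $D_{l,i}$ are independent, and $\sum_l\mathbb ED_{l,1}=\mathbb EM_k$. For $\lambda\le2^J$ this gives

$$\mathbb Ee^{G_\lambda}=\prod_l\Big(1+\frac{\lambda\,\mathbb ED_{l,1}}{N_l}\Big)^{N_l}\le e^{\lambda\mathbb EM_k}\le e^{\lambda U(w,j)+1}.$$

By Markov's inequality, $(G_\lambda-\Lambda)/\lambda>U(w,j)$ has probability at most $e\beta$. We sum over the $L$ values of $\lambda$. The projection on $[0,1]$ preserves the bound because $U\ge0$. □

### 5.2 Accuracy of Random Nodes

In the next lemma the target $v$ is arbitrary, and only errors *below* it are controlled.

**Lemma 3 (Random nodes preserve the rate).** *Let $w$ be a random node, $k=j-b\ge0$ and $Z\sim P(\cdot|w)$. Let $v$ take values in $[0,1]$. Suppose that*

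$$\mathbb Ev(Z)^2\le S\qquad\text{and}\qquad\mathbb E\big(v(Z)-X_l(Z)\big)_+^2\le S2^{-l}\quad(0\le l\le k).$$

*Then, with probability at least $1-\beta$,*

$$X_j(w)\ge\mathbb Ev(Z)-\Lambda^2\sqrt{S2^{-j}}-\varphi.$$

*Proof.* We may assume $0<S<\infty$. Cap the running maximum at the target and take increments:

$$Y_l=\min(M_l,v(Z))-\min(M_{l-1},v(Z)).$$

Then $0\le Y_l\le M_l-M_{l-1}$. Moreover $Y_0\le v(Z)$, and $Y_l\le(v(Z)-X_{l-1}(Z))_+$ for $l\ge1$. Thus $\mathbb EY_l^2\le2S2^{-l}$, and

$$\sum_l\frac{\mathbb EY_l^2}{N_l}\le\sigma^2:=2LS2^{-k}.$$

The increments telescope, so

$$m:=\sum_l\mathbb EY_l=\mathbb E\min(M_k,v(Z))\ge\mathbb Ev(Z)-\sqrt{S2^{-k}}.$$

The sum $G_\lambda$ is increasing in each $D_{l,i}$, and $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$. Hence

$$\mathbb Ee^{-G_\lambda}\le\prod_l\Big(1-\frac{\lambda\mathbb EY_l}{N_l}+\frac{\lambda^2\mathbb EY_l^2}{N_l^2}\Big)^{N_l}\le e^{-\lambda m+\lambda^2\sigma^2}.$$

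For any fixed $\lambda$ in the grid, Markov's inequality and $m\le1$ give

$$X_j(w)\ge m-\lambda\sigma^2-2\Lambda/\lambda$$

with probability at least $1-\beta$. We deduce that, with the same probability,

$$X_j(w)\ge m-3\sigma\sqrt\Lambda-\varphi.\tag{8}$$

Indeed, let $\lambda_0=\sqrt\Lambda/\sigma$. If $\lambda_0<1$, the right side of (8) is negative. If $1\le\lambda_0\le2^J$, use a grid point in $[\lambda_0,2\lambda_0]$. If $\lambda_0>2^J$, use $\lambda=2^J$.

Finally, $L\le\Lambda/4$ and (3) give

$$\sqrt{S2^{-k}}+3\sigma\sqrt\Lambda\le\Big(1+\frac{3\Lambda}{\sqrt2}\Big)\frac{\Lambda}{\sqrt8}\sqrt{S2^{-j}}\le\Lambda^2\sqrt{S2^{-j}}.\qquad\square$$

## 6 From Actions to Decision Nodes

Fix a non-leaf decision node $z$ and a level $j$ with $k=j-b\ge0$. Write $\mu$ for $\mu(\cdot|z)$.

### 6.1 Comparison with an Arbitrary Policy

This step uses only the first round of each bracket. We take $0\cdot\infty=0$.

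**Lemma 4 (Sampling matches importance weighting).** *Let $v(a)\in[0,1]$ and $K(a)\in[v(a)^2,\infty]$. Suppose that for all $a$ and all $l\le k$,*

$$\mathbb P\Big(X_l(z,a)\ge v(a)-\sqrt{K(a)2^{-l}}\Big)\ge\tfrac12.$$

*Let $\rho$ be a probability density with respect to $\mu$, and put $\bar K=\int\rho^2K\,d\mu$. Then, with probability at least $1-\beta$,*

$$X_j(z)\ge\int\rho v\,d\mu-\sqrt{\Lambda^3\bar K2^{-j}}.$$

*Proof.* Let $t=\sqrt{\Lambda^3\bar K2^{-j}}$ and $y=\int\rho v\,d\mu-t$. We may assume $y>0$, which forces $0<\bar K<\infty$. Define

$$I(a)=\frac{(v(a)-y)_+^2}{K(a)}\in[0,1],$$

with $I(a)=0$ when $K(a)\in\{0,\infty\}$. By the Cauchy–Schwarz inequality,

$$t^2\le\Big(\int\rho\,(v-y)_+\,d\mu\Big)^2\le\bar K\int I\,d\mu.$$

Hence $2^k\int I\,d\mu\ge\Lambda^32^{-b}\ge8\Lambda$.

An action with $I(a)\ge2^{-l}$ scores at least $y$ at level $l$ with probability at least $1/2$. The first round of bracket $l$ tries $2^{k-l}$ new actions at that level, and all these trials are independent. Also, every $x\in[0,1]$ satisfies

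$$\sum_{l=0}^k2^{-l}\mathbf 1_{x\ge2^{-l}}\ge x-2^{-k}.$$

The probability that no trial reaches $y$ is therefore at most

$$\exp\Big(-\frac12\sum_{l=0}^k2^{k-l}\mu(I\ge2^{-l})\Big)\le\exp\Big(-\frac{8\Lambda-1}{2}\Big)\le\beta.\qquad\square$$

### 6.2 Elimination under Regularity

**Lemma 5 (Only $q$ accumulates).** *Suppose that (2) holds at $z$. Let $\nu\ge\max(2,s)$, $B\ge1$ and $e_l=B2^{-l/\nu}$. Suppose that for all $a$ and all $l\le k$,*

$$\mathbb P\big(X_l(z,a)\ge V^*(z,a)-e_l\big)\ge1-\beta.$$

*Then, with probability at least $1-\zeta$,*

$$X_j(z)\ge V^*(z)-\Lambda^2\theta^{-1/2}B\,2^{-j/(\nu+q)}.$$

*Proof.* Define $\varepsilon$ by

$$2^k=12\Lambda\theta^{-1}(2B)^\nu\varepsilon^{-(\nu+q)}.\tag{9}$$

Since $\nu+q\ge2$, (3) gives

$$2\varepsilon\le4B\sqrt{12\Lambda2^b/\theta}\;2^{-j/(\nu+q)}\le\Lambda^2\theta^{-1/2}B\,2^{-j/(\nu+q)}.$$

It thus suffices to show $X_j(z)\ge V^*(z)-2\varepsilon$, and we may assume $\varepsilon<1$. Then (9) implies $e_k\le\varepsilon$. Since $\nu\ge s$ and $F_z=1$ on $[1,\infty)$, condition (2) gives

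$$F_z(\Delta)\le\theta^{-1}\varepsilon^{-q}(\Delta/\varepsilon)^\nu F_z(\varepsilon)\qquad\text{for all }\Delta\ge\varepsilon.\tag{10}$$

**First step: choice of a bracket.** Let $N$ be the power of two with $\Lambda\le NF_z(\varepsilon)<2\Lambda$. By (9) and (10) with $\Delta=1$, we have $N\le2^k$. So some bracket starts with $N$ actions. Consider three events in this bracket.

- (a) Some sampled action $a^*$ has gap at most $\varepsilon$.
- (b) For each $l$ with $e_l>\varepsilon$, at most $3NF_z(2e_l)$ sampled actions have gap at most $2e_l$.
- (c) Every score of an action $a$ in a round $l$ lies in $[V^*(z,a)-e_l,\,V^*(z,a)]$.

Event (a) fails with probability at most $e^{-NF_z(\varepsilon)}\le\beta$. A binomial variable of mean $m$ exceeds $3m$ with probability at most $e^{-m}$. The means in (b) are at least $\Lambda$, so (b) fails with probability at most $L\beta$. By the assumption and Lemma 2, applied conditionally to each run, (c) fails with probability at most $2^J(1+eL)\beta$. By (3), the three probabilities sum to at most $\zeta$.

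**Second step: survival of $a^*$.** Assume (a), (b) and (c). Suppose that $a^*$ takes part in a round $l$ with $e_l>\varepsilon$, so that $l<k$. By (c), every action scoring at least as high as $a^*$ has gap at most $\varepsilon+e_l\le2e_l$. By (b), (10) and (9), the number of these actions, including $a^*$, is at most

$$6\Lambda\theta^{-1}\varepsilon^{-q}(2B/\varepsilon)^\nu2^{-l}=2^{k-l-1}.$$

Thus $a^*$ is kept, however ties are broken. It eventually takes part in a round with $e_l\le\varepsilon$, where it scores at least $V^*(z)-2\varepsilon$. □

## 7 Base Steps and End of the Proofs

By Lemma 2 at the root, (4) fails with probability at most $2^JeL\beta\le\zeta$. Since $\beta\le\zeta\le\delta/2$, it remains to prove each lower bound with failure probability at most $\zeta$.

**Proof of Theorem 1.** Fix $\pi$ and $f$. For a node $x$, let $u(x)$ be the expectation of $f$ when $\pi$ is played from $x$. Along a path from $x$ to a leaf, let $W_x$ be the product of the densities $\rho$. Let $C_x$ be the product of a factor $\Lambda^3$ for each non-leaf decision node and a factor $2\Lambda^4$ for each random node, including $x$.

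Put $K(x)=\mathbb E_\mu[C_xW_x^2f^2\mid x]$. Conditioning on the first step gives

$$K(z)=\Lambda^3\int\rho(a|z)^2K(z,a)\,\mu(da|z),\qquad K(w)=2\Lambda^4\int K(z')\,P(dz'|w).\tag{11}$$

By Jensen's inequality, $K\ge u^2$ everywhere and $K\ge\Lambda^3u^2$ outside the leaves. We show by induction on $j$ that, for every node $x$,

$$\mathbb P\Big(X_j(x)\ge u(x)-j\varphi-\sqrt{K(x)2^{-j}}\Big)\ge1-\beta.\tag{12}$$

At a leaf this holds because $r\ge f$. At another node with $j<b$, we have $K2^{-j}\ge u^2$, so the claim is trivial.

Otherwise put $v=(u-k\varphi)_+$ on the children of $x$, so that $v^2\le K$. Outputs are nonnegative. The induction hypothesis therefore gives $X_l\ge v-\sqrt{K2^{-l}}$ with probability at least $1-\beta$, at each child and each level $l\le k$.

At a decision node, Lemma 4 and (11) now give (12). At a random node, each successor $z'$ satisfies

$$\mathbb E\big(v(z')-X_l(z')\big)_+^2\le K(z')2^{-l}+\beta v(z')^2\le2K(z')2^{-l}.$$

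Lemma 3 applies with $S=2\int K\,dP(\cdot|w)$. Together with (11) and $k+1\le j$, it gives (12).

At the root, $\tau\ge1$ and $2^{-J}\le2/n$. Moreover $2(2\Lambda^7)^\tau\le\Lambda^{8\tau}$ and $J\varphi\le\Lambda^2/n$. So (5) holds for the given $(\pi,f)$ with probability at least $1-\beta$.

The right side of (5) is deterministic. Taking a sequence of pairs $(\pi,f)$ along which it increases to its supremum gives the simultaneous statement with the same probability. □

**Proof of Corollary 1.** For part 1, fix $H$ and $\varepsilon>0$. For the first $H$ steps, let $\pi$ be the sampler conditioned on the actions that are $\varepsilon/H$-optimal for $V_H^*$. These sets have positive probability by the definition of the essential supremum. Backward induction gives $\mathbb E_\pi[r\mathbf 1_{\tau\le H}]\ge V_H^*(z_0)-\varepsilon$.

For $f=r\mathbf 1_{\tau\le H,\,W\le M}$, the error terms in (5) tend to zero. By the Borel–Cantelli lemma, (4) and (5) almost surely hold for all large $n$. Hence $\liminf\hat V\ge\mathbb E_\pi f$. Now let $M\to\infty$, $\varepsilon\to0$ and $H\to\infty$.

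For part 2, fix $\pi$ and put $\eta=\Lambda^{4H}/\sqrt n$. If $\eta^2\ge\mathbb P_\mu(W>0)$, then $\omega_\pi(\eta)=1$ and the bound is trivial. Otherwise, by continuity, there is $t>0$ such that $g=\min(W/t,1)$ has $\mathbb E_\mu g^2=\eta^2$. Take $f=r\min(1,t/W)$, so that $Wf\le tg$. Then (5) gives

$$V^\pi-\hat V\le\mathbb E_\mu(W-t)_++t\eta^2+\frac{\Lambda^2}n=\mathbb E_\mu[Wg]+\frac{\Lambda^2}n.$$

The first term on the right is at most $\omega_\pi(\eta)$. So is the second, because $\Lambda^2/n\le\eta$ and the constant function $\eta$ is allowed in Definition 1. □

**Proof of Theorem 2.** Put $\nu_h=\max(2,s)+qh$ and $B_h=(2\Lambda^4/\sqrt\theta)^h$. We show by induction on $h$ that, if all plays from a decision node $z$ end within $h$ actions, then

$$\mathbb P\big(X_j(z)\ge V^*(z)-B_h2^{-j/\nu_h}\big)\ge1-\zeta\qquad(0\le j\le J).\tag{13}$$

This is clear at leaves, which settles $h=0$. Assume (13) for $h$, and let $w$ be a random node whose successors it covers. As $\zeta\le2^{-J}$ and $\nu_h\ge2$, we have for $l\le j$

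$$\mathbb E\big(V^*(Z)-X_l(Z)\big)_+^2\le2B_h^22^{-2l/\nu_h}\le S2^{-l},\qquad S:=2B_h^22^{j(1-2/\nu_h)}\ge1.$$

By Lemma 3, with probability at least $1-\beta$,

$$V^*(w)-X_j(w)\le\sqrt2\Lambda^2B_h2^{-j/\nu_h}+\varphi\le2\Lambda^2B_h2^{-j/\nu_h}.$$

Lemma 5, with $B=2\Lambda^2B_h$ and $\nu=\nu_h$, then gives (13) for $h+1$. At both kinds of node, levels $j<b$ need no argument, because the claimed error exceeds $1$.

At the root, $B_H2^{-J/\kappa}\le\sqrt2B_Hn^{-1/\kappa}$, which implies (7). □

**Proof of Corollary 2.** Let $a^*$ maximize $V^*(z,\cdot)$. By continuity, the maximum equals $V^*(z)$. Let $A_\Delta$ be the set of actions with gap at most $\Delta$. For $0<t\le1$, concavity gives $(1-t)a^*+tA_\Delta\subseteq A_{t\Delta}$. Comparing volumes yields $F_z(t\Delta)\ge\theta t^dF_z(\Delta)$, which is $\mathrm{Reg}(\theta,0,d)$. □

## 8 Lower Bounds

**Lemma 6.** *Suppose that all leaves have depth $H$. Let $0\le g\le1$ and $\mathbb E_\mu g^2\le1/n$. Consider the Bernoulli rewards with means $1/2$ and $1/2+g/4$. For a black-box planner making at most $n$ calls, the two laws of the output are at total variation distance less than $1/3$.*

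*Proof.* Under the first reward, the observations are fair bits, independent of the states and actions. These bits and the planner's random seed determine the shape of the explored tree. Conditionally on them, the path to each generated leaf therefore has law $\mathbb P_\mu$.

Apply the chain rule for relative entropy to the record of the seed, states, actions and rewards. Only the rewards contribute, and a leaf contributes

$$-\tfrac12\ln(1-g^2/4)\le g^2/6.$$

The relative entropy of the first law with respect to the second is thus at most $n\mathbb E_\mu g^2/6\le1/6$. Pinsker's inequality bounds the distance by $1/\sqrt{12}<1/3$. □

**Proof of Theorem 3.** If two laws $\mathbb P_0,\mathbb P_1$ are at distance at most $1/3$, then for every $y$

$$\max\big\{\mathbb P_0(\tilde V\ge y),\ \mathbb P_1(\tilde V<y)\big\}\ge1/3.\tag{14}$$

For part 1, choose $g$ as in Lemma 6 with $\mathbb E_\pi g\ge4\omega/5$. Under the first reward, $V^*(z_0)=1/2$. Under the second, $V^\pi\ge1/2+\omega/5$. Apply (14) with $y=1/2+\omega/10$.

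For part 2, put $\varepsilon=(16n)^{-1/\kappa}\le1/4$, so that $\varepsilon/2\ge n^{-1/\kappa}/8$. By (14), it suffices to build two MDPs satisfying $\mathrm{Reg}(1,q,s)$ whose values differ by $\varepsilon$ and whose output laws are at distance at most $1/3$. In both, the sampler is uniform on $[0,1]$ and the state records the actions $a_1,\dots,a_H$.

Call a node *simple* if all its gaps are $0$ or $\varepsilon$, and gap $0$ has probability at least $\varepsilon^q$. A simple node has $F_z(x)\ge x^q$ for all $x\le1$, so it satisfies (2).

**Case $s\le2$.** Let $g=4\varepsilon$ if $a_h\le\varepsilon^q$ for all $h$, and $g=0$ otherwise. Then $\mathbb E_\mu g^2=16\varepsilon^{2+qH}=1/n$, so Lemma 6 applies. The two values are $1/2$ and $1/2+\varepsilon$, and all non-leaf decision nodes are simple.

**Case $s>2$.** Use the deterministic rewards

$$r_0=1-\max(\varepsilon,a_H^{1/s}),\qquad r_1=r_0+\varepsilon\mathbf 1_A,$$

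where

$$A=\{a_h\le\varepsilon^q\text{ for all }h<H,\ \ a_H\le\varepsilon^{s+q}\}.$$

The values are $1-\varepsilon$ and $1$, and the nodes before the last decision are simple. At the last decision there are two possibilities, and each satisfies (2) with $\theta=1$:

- If the bonus cannot be obtained, then $F_z(x)=\min(1,(x+\varepsilon)^s)$.
- If it can, then $F_z(x)=\varepsilon^{s+q}$ for $x<\varepsilon$, and $F_z(x)=x^s$ for $\varepsilon\le x\le1$.

Run the planner on both MDPs with the same randomness. The runs agree unless an action sequence in $A$ is generated. Under $r_0$, the observations are independent of all actions sampled at the first $H-1$ depths. Each call therefore completes a sequence in $A$ with probability at most $\varepsilon^{q(H-1)}\varepsilon^{s+q}=\varepsilon^\kappa$. The distance is at most $n\varepsilon^\kappa=1/16$. □

## 9 Conclusion

In the model of [1], consistency needs neither regularity nor a bounded horizon. At fixed horizon, the price of competing with a policy is its modulus $\omega_\pi(n^{-1/2})$, up to logarithms, and one planner attains it for all policies at once. Under regularity, the horizon enters the optimal exponent only through the parameter $q$, which measures the failure of scale invariance.

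These results concern LCT, whose estimate is a lower confidence bound. They do not sharpen the analysis of the empirical averages used by PUCT. The powers of $\Lambda$ grow with the depth, and we do not claim that they are optimal. The lower bounds concern value estimation by black-box planners at fixed horizon, so a planner that exploits a known geometry of states or actions may do better.
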